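\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{observation}[thrm]{Observation}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{fact}[thrm]{Fact}

\newcommand{\cproblem}[3]{\begin{center}\fbox{\parbox{4.6in}{{\centering\scshape #1\par}\smallskip Input: #2\par\smallskip Find: #3}}\end{center}}
\newcommand{\MGSS}{\textsc{Max-Shapley-Group}}
\newcommand{\DKS}{\textsc{Densest-$k$-Subgraph}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\conn}{\leftrightarrow}
\newcommand{\nconn}{\nleftrightarrow}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\hf}{\hat f}
\newcommand{\hh}{\hat h}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{Maximizing Group Shapley Centrality\\ in Undirected Independent Cascade Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
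\maketitle

\begin{abstract}
The influence-based Group Shapley centrality of a seed set is the spread that it adds to an unknown set of earlier seeds. Becker, D'Angelo and Gilbert gave an $O(k)$-approximation for finding the most central set of $k$ seeds, and they showed that on directed networks the problem is at least as hard as \DKS. They asked for a sublinear factor, and for classes of networks with better guarantees.

We answer both questions for the Independent Cascade model on undirected networks, with arbitrary topology and arbitrary symmetric probabilities. For every $\epsilon\in(0,1]$, a randomized polynomial-time algorithm finds at most $(1+\epsilon)k$ seeds whose centrality is within a factor $O(\epsilon^{-2}\log k)$ of the optimum for $k$ seeds. The factor is constant with $O(k\log k)$ seeds, and it is $O(k^{2/3}\log^{1/3}k)$ with no extra seed. Now assume that the optimum of \DKS{} cannot be approximated within any constant in randomized polynomial time. Then, for fixed $\beta\in[0,1)$ and $\eta>0$, even $k+k^\beta$ seeds do not allow a factor $k^{\min\{1/2,1-\beta\}-\eta}$ on undirected networks. Under this assumption, a one percent increase of the budget thus changes the achievable factor from polynomial to logarithmic. Our main tool is an uncrossing inequality for percolation, which we derive from the recently proved Kozma--Nitzan inequality.
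\end{abstract}

\section{INTRODUCTION}
Influence maximization asks which users of a network should be seeded so that a piece of information travels far~\cite{KKT15}. It assumes that nobody else is spreading the information. When other, unknown users are already doing so, a seed set is worth only what it adds to their spread. The Shapley value is the standard way of averaging such marginal contributions.

Chen and Teng~\cite{CT17} used this idea to define the Shapley centrality of a node. Becker, D'Angelo and Gilbert~\cite{BDG20} extended it to the \emph{Influence-based Group Shapley} (IGS) centrality of a set and introduced \MGSS, the problem of finding a set of at most $k$ nodes of largest IGS centrality. They gave an $O(k)$-approximation and a reduction from \DKS. Their paper closes by asking whether a factor sublinear in the number of nodes is possible, and whether structural properties of the network make the problem easier.

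Undirected networks, in which influence along an edge is equally likely in both directions, are a basic test case for these questions. On such a network every single node has Shapley centrality exactly $1$~\cite{CT17}, so only groups carry information. Their centralities range from $1$ to about $k$, and the objective is neither submodular nor supermodular. To our knowledge, no factor better than $O(k)$ was known for this class, with or without a constant-factor increase of the budget.

\paragraph{Our contribution.}
We study \MGSS{} in the Independent Cascade model on undirected networks. The table lists the factors that we achieve in randomized polynomial time (Theorems~\ref{thm:extra} and~\ref{thm:exact}) and those that we rule out (Theorem~\ref{thm:hard}). All factors compare with the optimum for $k$ seeds. The last column holds for every fixed $\eta>0$, unless the optimum of \DKS{} can be approximated within a constant in randomized polynomial time.
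\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Number of seeds & Achieved & Ruled out\\
\hline
$k$ & $O(k^{2/3}\log^{1/3}k)$ & $k^{1/2-\eta}$\\
$k+k^\beta$, for fixed $\beta\in(2/3,1)$ & $O(k^{2-2\beta}\log k)$ & $k^{1-\beta-\eta}$\\
$(1+\epsilon)k$, for $\epsilon\in(0,1]$ & $O(\epsilon^{-2}\log k)$ & \\
$O(k\log k)$ & $O(1)$ & \\
\hline
\end{tabular}
\end{center}
The first row is sublinear in the number of nodes, and the third row is our main result. Undirectedness matters for it: on directed networks, a polylogarithmic factor with a polylogarithmic increase of the budget would give a polylogarithmic approximation for \DKS{} (Observation~\ref{obs:directed}).

The proof first reduces the problem to finding a \emph{trap}, by which we mean a small set that often contains the entire cascade started by one of its members. For arbitrary random sets in place of cascades, finding a trap is a densest subhypergraph problem. For undirected cascades, we compute a set $A$ of nodes that most cascades reach. We then show that for some $a\in A$, the cascades from $a$ that reach no other node of $A$ reveal a trap lying almost entirely inside the unknown best one. Such traps are found by a minimum cut or by thresholding, and they are collected greedily.

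\section{RELATED WORK}
The Independent Cascade model and the greedy algorithm for influence maximization were analyzed by Kempe, Kleinberg and Tardos~\cite{KKT15}. Khanna and Lucier~\cite{KL14} showed that on undirected networks the greedy ratio exceeds $1-1/e$ by a constant; see also~\cite{ST20}. The Group Shapley value belongs to the generalized values of Marichal, Kojadinovic and Fujimoto~\cite{MKF07}. Recent work attributes influence to a given set of seeds~\cite{SGR26} and studies group centralities based on a different extension of the Shapley value~\cite{KS26}. The closest work to ours remains~\cite{BDG20}. We use its formula for IGS centrality, and our reductions borrow its device of replacing a node by a large block of nodes.

In deterministic graphs, small sets with small boundary can be found by uncrossing cuts, as in the theory of extreme sets of Watanabe and Nakamura~\cite{WN87}. Hayrapetyan et al.~\cite{HKPS05} used Lagrangian relaxation to obtain bicriteria approximations for size-bounded cuts, and Babay et al.~\cite{BDSTV22} applied this to edge removal against epidemics. Both uncrossing and Lagrangian relaxation guide our algorithm. They do not apply directly, because a cascade can be stopped by any of exponentially many cuts, each of which may be very unlikely to stop it.

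Our probabilistic input is the gluing inequality conjectured by Kozma and Nitzan~\cite{KN24} in order to rule out percolation at criticality. It was proved in 2026. A proof appears in a manuscript of OpenAI~\cite{Ope26}, which credits an earlier Lean formalization reported by Leder and uses a resampling chain of van den Berg, H\"aggstr\"om and Kahn~\cite{BHK06}. Further expositions are~\cite{Bla26,Gou26,Exp26}.

A randomized constant-factor approximation for \DKS{} is ruled out by the Small Set Expansion Hypothesis together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$~\cite{RS10}. Larger factors are ruled out by Manurangsi~\cite{Man17}. The 2026 revision of that paper reports that the Exponential Time Hypothesis and its gap version, both invoked in~\cite{BDG20}, have been refuted, and it works from a weaker hypothesis. We therefore state our lower bounds as reductions.

\section{PRELIMINARIES}
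Subsection~\ref{sub:clusters} describes cascades by percolation clusters, Subsection~\ref{sub:igs} recalls IGS centrality, and Subsection~\ref{sub:glue} states the gluing inequality. We write $[n]=\{1,\dots,n\}$ and $\E[X;\mathcal A]=\E[X\ones_{\mathcal A}]$. For a set $W$ and a node $u$, we write $W+u$ for $W\cup\{u\}$ and $W-u$ for $W\setminus\{u\}$. A maximum over the empty set is $0$. The words increasing and decreasing are meant weakly.

\subsection{Cascades in Undirected Networks}\label{sub:clusters}
An \emph{undirected network} is a graph $G=(V,E)$ on $n$ nodes with a probability $p_e\in[0,1]$ on each edge. In the Independent Cascade (IC) model, a newly active node $u$ gets one independent chance to activate each neighbor $v$, and it succeeds with probability $p_{\{u,v\}}$. The spread $\sigma(S)$ is the expected number of nodes that become active from the seed set $S$.

Declare each edge $e$ \emph{live} independently with probability $p_e$. The connected components of the live graph are the \emph{clusters}, and $C_v$ is the cluster of $v$. A cascade needs to test each edge in at most one direction, so $\sigma(S)=\E|\bigcup_{v\in S}C_v|$. We write $v\conn W$ if $C_v\cap W\ne\emptyset$, and we define
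\[
 f_W(v):=\Pr[v\nconn W],\qquad h_S(v):=\Pr[C_v\subseteq S]=f_{V\setminus S}(v),\qquad h(S):=\sum_{v\in S}h_S(v).
\]
Let $N(S)$ be the expected number of clusters that meet $S$. Since $N(W+v)-N(W)=f_W(v)$, the function $N$ is increasing and submodular.

\subsection{The Group Shapley Centrality}\label{sub:igs}
Merge a set $S$ into one player, order all players uniformly at random, and let $T$ be the set of nodes that come before $S$. The IGS centrality of $S$ is $\phi(S):=\E[\sigma(T\cup S)-\sigma(T)]$. A cluster $C$ contributes to this difference exactly if it meets $S$ and $S$ precedes all of $C\setminus S$. This gives the undirected case of the formula in~\cite[Lemma~4]{BDG20}:
\begin{equation}\label{eq:phi}
 \phi(S)=\E\sum_{C:\,C\cap S\ne\emptyset}\frac{|C|}{|C\setminus S|+1}
 =\sum_{v\in V}\E\Big[\frac{\ones_{v\conn S}}{|C_v\setminus S|+1}\Big].
\end{equation}
\cproblem{Max-Shapley-Group}{an undirected network and an integer $2\le k\le n$.}{a set $S\subseteq V$ with $|S|\le k$ for which $\phi(S)$ is largest.}
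Throughout, $S^*$ is an optimal solution and $\OPT:=\phi(S^*)$. A set $S$, of any size, \emph{achieves the factor} $\rho$ if $\phi(S)\ge\OPT/\rho$. Let
\[
 g(S):=\sum_{v\in S}\E\Big[\frac1{|C_v\setminus S|+1}\Big].
\]

\begin{observation}\label{obs:split}
Every nonempty set $S$ satisfies $N(S)\ge1$, $h(S)\le g(S)$, and
\[
 \max\{N(S),g(S)\}\le\phi(S)\le N(S)+g(S).
\]
This remains true if the clusters are the parts of an arbitrary random partition of $V$.
\end{observation}
\begin{proof}
The first two claims are immediate. A cluster with $a\ge1$ nodes in $S$ and $b$ nodes outside $S$ contributes $1$ to $N$, $\frac a{b+1}$ to $g$, and $\frac{a+b}{b+1}$ to $\phi$. The last number lies between the maximum and the sum of the first two.
\end{proof}

\subsection{The Gluing Inequality}\label{sub:glue}
We need the Kozma--Nitzan inequality with weights that do not depend on the function being compared. This form comes out of the proofs in~\cite[Section~2]{Ope26} and~\cite[Section~2]{Exp26}. For completeness, the appendix reproduces the argument of~\cite{Ope26}.

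\begin{fact}[Gluing Inequality]\label{fact:glue}
For every undirected network, node $o$ and set $A\subseteq V$, there are weights $\alpha_a\ge0$, $a\in A$, with sum $\Pr[o\conn A]$, such that every decreasing function $F:2^V\to\mathbb R$ satisfies
\[
 \E[F(C_o);\,o\conn A]\le\sum_{a\in A}\alpha_a\E[F(C_a)].
\]
\end{fact}

\section{TRAPS AND UNCROSSING}
This section draws two consequences from Fact~\ref{fact:glue}. Let $N^*:=\max_{|Y|\le k}N(Y)$. If $N^*$ is comparable to $\OPT$, then greedy maximization of $N$ already gives a good group. The first lemma shows that otherwise a slight enlargement of $S^*$ is a trap.

\begin{lemma}[From Groups to Traps]\label{lem:hard}
Let $\gamma\in(0,1]$ and suppose that $N^*\le\gamma\,\OPT/8$. Then there is a set $Z\supseteq S^*$ with $|Z\setminus S^*|\le\gamma k$ and $\sum_{v\in S^*}h_Z(v)\ge\frac34\OPT$.
\end{lemma}
\begin{proof}
Let $F(C):=1/(|C\setminus S^*|+1)$, $\psi(u):=\E[F(C_u)]$ and $t:=\OPT/(8k)$. Put $Z:=S^*\cup\{u:\psi(u)>t\}$.

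Suppose that $|Z\setminus S^*|>\gamma k$, and choose $Y\subseteq Z\setminus S^*$ of size $\lceil\gamma k\rceil\le k$. For every cluster $C$ we have $|Y\cap C|\,F(C)\le1$. Hence $N(Y)\ge\sum_{u\in Y}\psi(u)>\gamma kt\ge N^*$, a contradiction.

The function $F$ is decreasing and at most $1$. Fact~\ref{fact:glue} with $A=V\setminus Z$ therefore gives
\[
 \psi(v)\le h_Z(v)+\E[F(C_v);\,v\conn V\setminus Z]\le h_Z(v)+t .
\]
We sum over $v\in S^*$ and use $g(S^*)\ge\OPT-N^*\ge\frac78\OPT$ and $kt=\frac18\OPT$.
\end{proof}

The second lemma uses one set of weights for two different functions. It plays the role that the inequality $d(X\setminus Y)+d(Y\setminus X)\le d(X)+d(Y)$ plays for the cut function $d$ of an undirected graph.

\begin{lemma}[Uncrossing]\label{lem:uncross}
For all $X,Y\subseteq V$ and $o\in V$ there is an $\alpha\in[0,1]$ such that
\[
 f_Y(o)-f_{X\cup Y}(o)\le\alpha\max_{x\in X}f_Y(x)
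 \qquad\text{and}\qquad
 f_X(o)-f_{X\cup Y}(o)\le(1-\alpha)\max_{y\in Y}f_X(y).
\]
\end{lemma}
\begin{proof}
Take the weights of Fact~\ref{fact:glue} for $A=X\cup Y$, and let $\alpha$ be their sum over $X\setminus Y$. For $F(C)=\ones_{C\cap Y=\emptyset}$, the left side in Fact~\ref{fact:glue} is $f_Y(o)-f_{X\cup Y}(o)$. The right side is $\sum_{x\in X\setminus Y}\alpha_xf_Y(x)$, because $f_Y$ vanishes on $Y$. This proves the first inequality. The second is symmetric, as the weights on $Y\setminus X$ sum to at most $1-\alpha$.
\end{proof}

\section{FINDING CENTRAL GROUPS}
The algorithm has two parameters, an integer budget $k'\ge k$ and a rational accuracy $\gamma\in(0,1/4]$. We make no attempt to optimize constants. Put
\[
 \ell:=\lceil\log_2(4k)\rceil,\qquad \theta_0:=\frac{\gamma}{2^{13}k},\qquad \xi:=\frac{\gamma\theta_0}{32\ell},
\]
and let $\Theta$ be the set of powers of two in $[\theta_0,1/2]$.

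\paragraph{Sampling.}
We draw $O(n^3+n\xi^{-2})$ independent live graphs once. Let $\hf,\hh,\hat N,\hat\phi$ denote $f,h,N,\phi$ computed for a uniformly random member of this sample, with $\hat\phi$ given by~\eqref{eq:phi}. A single live graph gives a value in $[0,1]$ to $\hf$ and a value in $[0,n]$ to $\hat\phi$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$ we have
\[
 |\hf_W(v)-f_W(v)|\le\xi/3\quad\text{and}\quad|\hat\phi(W)-\phi(W)|\le1/2\qquad\text{for all }W\subseteq V,\ v\in V.
\]
We assume this from now on; the rest of the algorithm is deterministic. By Lemma~\ref{lem:uncross}, for all $X,Y,o$ there is an $\alpha\in[0,1]$ with
\begin{align}
 \hf_Y(o)-\hf_{X\cup Y}(o)&\le\alpha\max_{x\in X}\hf_Y(x)+\xi,\label{eq:u1}\\
 \hf_X(o)-\hf_{X\cup Y}(o)&\le(1-\alpha)\max_{y\in Y}\hf_X(y)+\xi.\label{eq:u2}
\end{align}

\paragraph{Nets.}
Let $S$ be the set of seeds chosen so far and let $\theta\in\Theta$. Put $D:=\{u\in V:\hh_S(u)\le\theta/8\}$, so that $V\setminus S\subseteq D$. A \emph{net} is a set $A\subseteq D$ with
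\begin{equation}\label{eq:net}
 \hf_A(u)\le\theta\ \text{ for all }u\in D,\qquad \hf_{A-a}(a)\ge\theta/2\ \text{ for all }a\in A.
\end{equation}
To compute one, start from $A=\emptyset$. Repeatedly add a node that violates the first condition or remove a node that violates the second. Each step increases $\hat N(A)-\frac34\theta|A|$ by more than $\theta/4$, so there are at most $4n/\theta$ steps.

\paragraph{Candidate Traps.}
Given the net $A$, we build a family $\mathcal T(S,\theta)$ of supersets of $S$. For each $a\in A$, with $W:=A-a$, it contains the following sets.
\begin{enumerate}
\item[(i)] A set $T\supseteq S$ that maximizes $\Phi(T)-\lambda|T\setminus S|$, where $\Phi(T):=\hf_{W\cup(V\setminus T)}(a)$ and $\lambda:=\hf_W(a)/(8k)$.
\item[(ii)] For each $u\in V$, the set $S\cup\{w:\hf_{W+u}(w)>3\theta\}$.
\end{enumerate}
In (i), each sampled cluster of $a$ that avoids $W$ earns a fixed profit if it is contained in $T$, and each node of $T\setminus S$ costs $\lambda$. This is a selection problem, which is solved by one minimum cut~\cite{Rhy70}.

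The next lemma is the core of the analysis. The set $Z$ in it is unknown to the algorithm.

\begin{lemma}[Locating a Trap]\label{lem:trap}
Let $|Z|\le2k$, and suppose that some $v\in D$ has $\hh_Z(v)\ge512\,\theta/\gamma$. Then there are $T\in\mathcal T(S,\theta)$ and $a\in D$ with $|T\setminus(S\cup Z)|\le\gamma k$ and $\hh_T(a)\ge\theta/4$.
\end{lemma}
\begin{proof}
Let $B:=V\setminus(S\cup Z)$, and note that $B\subseteq D$. The net is nonempty because $\hf_\emptyset(v)=1$. Choose $a\in A$ maximizing $\hf_B(a)$, and put
\[
 W:=A-a,\qquad M:=\hf_B(a),\qquad r:=\hf_W(a)\ge\theta/2,\qquad s:=\hf_{W\cup B}(a).
\]
Inequality~\eqref{eq:u1} for $o=v$, $X=A$, $Y=B$ gives $\hh_Z(v)\le\hf_B(v)\le\theta+M+\xi$. Hence $M\ge256\,\theta/\gamma$.

If the cluster of a node $u\in B$ avoids $W$, then it either avoids $A$ or is the cluster of $a$. Thus $\hf_W(u)\le\theta+r\le3r$. Inequalities~\eqref{eq:u1} and~\eqref{eq:u2} for $o=a$, $X=W$, $Y=B$ now give
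\[
 M-s\le\alpha M+\xi\qquad\text{and}\qquad r-s\le3(1-\alpha)r+\xi .
\]
The first of these says that $1-\alpha\le(s+\xi)/M$, and therefore
\begin{equation}\label{eq:leak}
 r-s\le 3r\,\frac{s+\xi}{M}+\xi .
\end{equation}

\emph{Case 1: $s\le4\theta$ or $B=\emptyset$.} We claim that $r-s\le\gamma r/8$. If $B=\emptyset$, then $r=s$. Otherwise the first term on the right of~\eqref{eq:leak} is at most $15\gamma r/256$, and the second is at most $\gamma\theta/32\le\gamma r/16$.

Let $T$ be the set of type (i) for $a$. Comparing it with $S\cup Z$ gives
\[
 \hh_T(a)\ge\Phi(T)\ge s-2k\lambda=s-r/4\ge r/2\ge\theta/4 .
\]
Comparing it with $T\setminus B$ gives $\lambda|T\cap B|\le\Phi(T)-\Phi(T\setminus B)$. This difference counts only samples in which the cluster of $a$ avoids $W$ and meets $B$, so it is at most $r-s\le\gamma r/8$. Hence $|T\cap B|\le\gamma k$.

\emph{Case 2: $s>4\theta$ and $B\ne\emptyset$.} Choose $u\in B$ minimizing $\hf_{W+u}(a)$. Fix any $u'\in B$, and put
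\[
 \Delta:=\hf_{W+u}(a)-\hf_{W+u+u'}(a),\qquad \Delta':=\hf_{W+u'}(a)-\hf_{W+u+u'}(a).
\]
By the choice of $u$, we have $\Delta\le\Delta'$. Here $\Delta$ is the fraction of samples in which the cluster of $a$ contains $u'$ and avoids $W+u$. If the cluster of $u'$ avoids $W+u$, then it is such a cluster or it avoids $A$. Thus $\hf_{W+u}(u')\le\theta+\Delta$, and in the same way $\hf_{W+u'}(u)\le\theta+\Delta'$. Inequalities~\eqref{eq:u1} and~\eqref{eq:u2} for $o=a$, $X=W+u'$, $Y=W+u$ give an $\alpha'\in[0,1]$ with
\[
 \Delta\le\alpha'(\theta+\Delta)+\xi\qquad\text{and}\qquad\Delta'\le(1-\alpha')(\theta+\Delta')+\xi .
\]
One of $\alpha'$ and $1-\alpha'$ is at most $1/2$, so $\Delta=\min\{\Delta,\Delta'\}\le\theta+2\xi$. We conclude that $\hf_{W+u}(u')\le3\theta$ for every $u'\in B$.

The set $T$ of type (ii) for $a$ and $u$ is therefore disjoint from $B$. Inequality~\eqref{eq:u1} for $o=a$, $X=V\setminus T$, $Y=W+u$ gives
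\[
 \hh_T(a)\ge\hf_{W+u}(a)-3\theta-\xi\ge s-3\theta-\xi\ge\theta/4.\qedhere
\]
\end{proof}

\paragraph{From One Node to Many.}
A set $T$ that is a good trap for $a$ may be a poor one for most of its other members. We repair this by passing to a level set, chosen by a doubling argument in the style of region growing~\cite{LR99}. Let $\mathcal C(S)$ consist of the sets
\[
 L_i:=S\cup\Big\{w:\hh_T(w)>\frac{i\theta}{16\ell}\Big\}\qquad\text{for }\theta\in\Theta,\ T\in\mathcal T(S,\theta),\ 0\le i\le\ell.
\]
The \emph{density} of a set $S'\supsetneq S$ is $(\hh(S')-\hh(S))/|S'\setminus S|$.

\begin{lemma}[Dense Extension]\label{lem:dense}
Under the assumptions of Lemma~\ref{lem:trap}, the family $\mathcal C(S)$ contains a set $S'\supsetneq S$ of density at least $\theta/(64\ell)$ with $|S'\setminus(S\cup Z)|\le\gamma k$.
\end{lemma}
\begin{proof}
Take $T$ and $a$ from Lemma~\ref{lem:trap}. Put $\tau:=\theta/(16\ell)$ and $n_i:=|L_i\setminus S|$, and note that $\xi\le\tau/2$. Every $L_i$ is contained in $T$, which gives the size bound. Inequality~\eqref{eq:u1} for $X=T\setminus L_i$ and $Y=V\setminus T$ gives
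\begin{equation}\label{eq:level}
 \hh_{L_i}(w)\ge\hh_T(w)-i\tau-\xi\qquad\text{for all }w\in V .
\end{equation}
In particular, $\hh_{L_\ell}(a)>\theta/8\ge\hh_S(a)$, so $n_\ell\ge1$. On the other hand, $n_0\le3k<2^\ell$. Hence $n_{i+1}\ge n_i/2$ for some $i<\ell$.

By~\eqref{eq:level}, each $w\in L_{i+1}\setminus S$ has $\hh_{L_i}(w)\ge\tau/2$. Each $w\in S$ has $\hh_{L_i}(w)\ge\hh_S(w)$. Thus $\hh(L_i)-\hh(S)\ge n_i\tau/4$, and we take $S'=L_i$.
\end{proof}

\paragraph{Approximation Algorithm.}
The algorithm keeps a list of recorded sets.
\begin{enumerate}
\item Record the $k$-set found by greedy maximization of $\hat N$. Set $S:=\emptyset$.
\item Compute $\mathcal C(S)$. For each $S'\in\mathcal C(S)$, record an arbitrary subset of $S'$ of size $\min\{|S'|,k'\}$.
\item If $\mathcal C(S)$ has members $S'\supsetneq S$ with $|S'|\le k'$, replace $S$ by one of largest density and go to Step~2.
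\item Return a recorded set of largest $\hat\phi$.
\end{enumerate}
Step~2 is executed at most $n+1$ times, so the running time is polynomial in the input size and $1/\gamma$. The output has at most $k'$ nodes.

\begin{lemma}\label{lem:main}
There is an absolute constant $c>0$ such that, for every real $j>0$, one of the following holds.
\begin{enumerate}
\item[(1)] Some recorded set has IGS centrality at least $c\,\gamma\min\{1,j/(k\ell)\}\,\OPT$.
\item[(2)] We have $g(S^*)\ge\frac78\OPT$, and Step~2 encounters a set $S'$ with $|S'|>k'$ and $|S'\setminus S^*|\le j+2\gamma k$.
\end{enumerate}
Moreover, the centrality of the output is within a constant factor of that of the best recorded set.
\end{lemma}
\begin{proof}
On nonempty sets, $\phi$ and $\hat\phi$ are at least $1$ and differ by at most $1/2$. This proves the last sentence. By Observation~\ref{obs:split}, it also shows that (1) follows from a corresponding lower bound on $\hat N$ or $\hh$ for a recorded set.

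The set of Step~1 has $\hat N\ge(1-1/e)(N^*-k\xi)=\Omega(N^*)$ by~\cite{NWF78}. So (1) holds if $N^*>\gamma\,\OPT/8$. Otherwise $g(S^*)\ge\frac78\OPT$, and Lemma~\ref{lem:hard} provides a set $Z$ with
\[
 |Z\setminus S^*|\le\gamma k\qquad\text{and}\qquad\sum_{v\in S^*}\hh_Z(v)\ge\tfrac34\OPT-k\xi\ge\tfrac12\OPT .
\]
Say that $S$ \emph{neglects} a node $v\in S^*$ if $\hh_Z(v)\ge\OPT/(8k)$ and $\hh_S(v)\le2^{-13}\gamma\,\hh_Z(v)$. For such a node, let $\theta$ be the power of two with $2^{-10}\gamma\,\hh_Z(v)<\theta\le2^{-9}\gamma\,\hh_Z(v)$. Then $\theta\in\Theta$, because $\OPT\ge1$, and $\hh_S(v)\le\theta/8$. So Lemma~\ref{lem:dense} applies. It gives a set $S'\in\mathcal C(S)$ with $S'\supsetneq S$ and $|S'\setminus(S\cup Z)|\le\gamma k$, whose density is at least
\[
 d:=\frac{\gamma\,\OPT}{2^{19}k\ell}.
\]

Consider the first time at which (a) $|S|\ge j$, or (b) $S$ neglects no node, or (c) neither of these holds and the set $S'$ above has $|S'|>k'$. Until then, Step~3 always finds an extension of density at least $d$. Since $S$ cannot grow forever, such a time exists.

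In case (a), $\hh(S)\ge dj$. In case (b),
\[
 \hh(S)\ge2^{-13}\gamma\Big(\sum_{v\in S^*}\hh_Z(v)-\frac{\OPT}8\Big)\ge2^{-15}\gamma\,\OPT.
\]
In both cases $S$ is nonempty and has been recorded, so (1) holds. In case (c), $|S'\setminus S^*|\le|S|+|Z\setminus S^*|+\gamma k\le j+2\gamma k$, so (2) holds.
\end{proof}

\begin{thrm}\label{thm:extra}
Let $\epsilon>0$. In the IC model on undirected networks, one can compute a set of at most $(1+\epsilon)k$ nodes that, with probability at least $1-2^{-n}$, achieves the factor
\[
 O\Big(\Big(1+\frac1\epsilon\Big)\Big(1+\frac{\log k}\epsilon\Big)\Big)
\]
for \MGSS. The running time is polynomial in the input size and $1/\epsilon$. In particular, the factor is $O(\epsilon^{-2}\log k)$ for $\epsilon\le1$, and it is $O(1)$ for $\epsilon=\log_2k$.
\end{thrm}
\begin{proof}
We may assume that $\epsilon$ is rational. Take $k'=\lfloor(1+\epsilon)k\rfloor$, $\gamma=\min\{\epsilon,1\}/4$ and $j=\epsilon k/2$. A set as in Lemma~\ref{lem:main}(2) would have $|S'|\le k+j+2\gamma k\le(1+\epsilon)k$, contradicting $|S'|>k'$. So (1) holds.
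\end{proof}

With the exact budget, the set $S'$ may be too large to be used. But it lies almost inside $S^*$, so in that case it is almost equal to $S^*$.

\begin{thrm}\label{thm:exact}
In the IC model on undirected networks, one can compute in polynomial time a set of at most $k$ nodes that, with probability at least $1-2^{-n}$, achieves the factor $O(k^{2/3}\log^{1/3}k)$ for \MGSS.
\end{thrm}
\begin{proof}
Take $k'=k$ and $j=\gamma k$, where $\gamma\le1/4$ is of order $(\ell/k)^{1/3}$. Alternative (1) of Lemma~\ref{lem:main} gives the factor $O(\ell/\gamma^2)$.

In alternative (2), let $S''$ be the recorded $k$-subset of $S'$. Then $|S^*\setminus S''|\le|S''\setminus S^*|\le3\gamma k$. Every cluster $C$ therefore satisfies $|C\setminus S''|+1\le(1+3\gamma k)(|C\setminus S^*|+1)$. We apply this to the terms of $g(S^*)$ with $v\in S''$ and bound each remaining term by $1$. As $\phi(S'')\ge\max\{1,g(S'')\}$, we get
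\[
 \tfrac78\OPT\le g(S^*)\le(1+3\gamma k)\,g(S'')+3\gamma k\le(1+6\gamma k)\,\phi(S'').
\]
Both $\ell/\gamma^2$ and $\gamma k$ are $O(k^{2/3}\ell^{1/3})$.
\end{proof}

\section{HARDNESS OF APPROXIMATION}
The reduction of~\cite{BDG20} uses directed arcs and preserves the factor up to a constant. Here we use undirected edges and turn a constant gap for \DKS{} into a polynomial one.

\begin{thrm}\label{thm:hard}
Fix $\beta\in[0,1)$ and $0<\eta<\min\{1/2,1-\beta\}$. Suppose that a randomized polynomial-time algorithm for \MGSS{} on undirected IC networks returns at most $k+k^\beta$ nodes and achieves the factor $k^{\min\{1/2,1-\beta\}-\eta}$ with probability at least $2/3$. Then the optimum of \DKS{} can be approximated within a constant factor in randomized polynomial time.
\end{thrm}

The case $\beta=0$ covers algorithms that respect the budget. The case $\beta=1/2$ shows that replacing $\epsilon^{-2}$ in Theorem~\ref{thm:extra} by $\epsilon^{-c}$, for any $c<1$, would have the same consequence.

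\cproblem{Densest-$k$-Subgraph}{a graph $H$ with $\nu$ vertices and $\mu\ge1$ edges, and an integer $2\le\kappa\le\nu$.}{$\kappa$ vertices that induce as many edges as possible.}

\paragraph{The reduction.}
Let $b:=\max\{\beta,1/2\}$ and $K:=\lceil4/\eta\rceil$. Given an integer $1\le L\le\mu$, we distinguish \emph{yes-instances}, where some $\kappa$ vertices induce at least $L$ edges, from \emph{no-instances}, where every $\kappa$ vertices induce fewer than $L/(4K^2)$ edges. Trying all $L$ then approximates the optimum. We may assume that $\nu$ is large. Put
\[
 m:=\nu^{9K},\qquad t:=\lceil m^b\rceil,\qquad z:=\lceil\ln m\rceil,\qquad R:=128\mu^3z^2,\qquad\pi:=8\mu z/R,
\]
and choose a rational $q$ with $m^{-\eta/2}\le(1-q)^\kappa\le m^{-\eta/4}$. The network has three parts.
\begin{itemize}
\item The \emph{hub} is a path of $m$ nodes whose edges have probability $1$.
\item Each vertex $y$ of $H$ is a node, joined to the hub by one edge of probability $q$.
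\item Each edge $\{y,y'\}$ of $H$ has $R$ \emph{blocks}. A block is a path of $t$ nodes whose edges have probability $1$. It is joined to each of $y$ and $y'$ by one edge of probability $\pi$.
\end{itemize}
Thus $n=m+\nu+\mu Rt$. We set $k:=n-LRt$. The choice of $m$ ensures that $t\ge\nu$, $n-m=o(m^{b+\eta/4})$ and $n\le2m$.

\begin{lemma}\label{lem:yes}
In a yes-instance, $\OPT\ge m^{1-\eta/2}/2$.
\end{lemma}
\begin{proof}
Choose a set $U$ of $\kappa$ vertices and $L$ edges inside it. Let $S$ consist of all nodes except those in the blocks of these edges, so that $|S|=k$. With probability at least $m^{-\eta/2}$, no edge between $U$ and the hub is live. Independently, with probability at least $1-\mu R\pi^2=1/2$, no block has both of its outer edges live. If both events occur, the cluster of the hub lies in $S$ and contributes at least $m$ to~\eqref{eq:phi}.
\end{proof}

\begin{lemma}\label{lem:no}
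In a no-instance, every set $S$ with $|S|\le k+k^\beta$ has $\phi(S)=o(m^{b+\eta/4})$.
\end{lemma}
\begin{proof}
Put $r:=t/(8\mu)$. Call a block or the hub \emph{exposed} if at least $r$ of its nodes lie outside $S$. We claim that, with probability at least $1-2/m$, the cluster of the hub has at least $r$ nodes outside $S$. By~\eqref{eq:phi}, the claim gives $\phi(S)\le(n-m)+m/r+2$. This suffices, because $m/r\le8\mu m^{1-b}\le8\mu m^b$.

The claim is clear if the hub is exposed. Otherwise let $x$ be the number of exposed blocks. Since $k^\beta\le2t$,
\[
 LRt-2t\le|V\setminus S|\le r+\nu+\mu Rr+xt\le2t+Rt/8+xt .
\]
Hence $x\ge\frac34LR$. It follows that at least $L/2$ edges of $H$ have at least $R/(4\mu)$ exposed blocks each. Let $U$ be the set of their endpoints. If $|U|\le K\kappa$, a random subset of $U$ of size $\min\{\kappa,|U|\}$ would keep each of these edges with probability at least $1/(2K^2)$. This is impossible in a no-instance, so $|U|>K\kappa$.

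A vertex of $U$ has no live edge to an exposed block with probability at most $(1-\pi)^{R/(4\mu)}\le e^{-2z}\le m^{-2}$. The probability that no vertex of $U$ has a live edge to the hub is at most $(1-q)^{K\kappa}\le1/m$. A union bound proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Run the assumed algorithm on the network. Its factor is $k^{1-b-\eta}\le2m^{1-b-\eta}$. By Lemma~\ref{lem:yes}, in a yes-instance a successful run returns a set of centrality at least $m^{b+\eta/2}/4$. By Lemma~\ref{lem:no}, in a no-instance every output has centrality $o(m^{b+\eta/4})$. Estimating the centrality of the output by sampling separates the two cases, and repetition makes the error probability small.
\end{proof}

\paragraph{Directed Networks.}
A variant of the reduction in~\cite{BDG20} shows that extra seeds do not remove the \DKS{} barrier when arcs are directed.

\begin{observation}\label{obs:directed}
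Suppose that a polynomial-time algorithm for directed IC networks uses at most $\Lambda k$ seeds and achieves the factor $\rho$. Then \DKS{} has a randomized $O(\Lambda^2\rho)$-approximation, where $\Lambda,\rho\ge1$ are evaluated on a network of size polynomial in $\nu$.
\end{observation}
\begin{proof}
Replace each vertex of $H$ by a directed cycle of $\nu^2$ nodes. For each edge, add $\nu^3$ sinks, each with an arc from both corresponding cycles. All probabilities are $1$, and $k=\kappa\nu^2$. The last expression in~\eqref{eq:phi} remains valid with $C_v$ replaced by the set of nodes that reach $v$~\cite[Lemma~4]{BDG20}. If the optimum of the \DKS{} instance is $L$, then $\OPT\ge\nu^3L/2$.

Given $S$ with $|S|\le\Lambda k$, let $U$ be the set of vertices with at least half of their cycle in $S$, and let $L'$ be the number of edges inside $U$. Then $|U|\le2\Lambda\kappa$. A sink of any other edge contributes at most $2/\nu^2$, and the cycles contribute at most $\nu^3$ in total. So $\phi(S)\le\nu^3(L'+2)$, and the output of the algorithm has $L'\ge L/(2\rho)-2$. Return the better of a single edge and a random subset of $U$ of size $\min\{\kappa,|U|\}$.
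\end{proof}

\section{CONCLUSION AND FUTURE WORK}
In the IC model on undirected networks, \MGSS{} admits a logarithmic factor once the budget may be exceeded by any fixed fraction, and a sublinear factor when it may not. In the second case a polynomial factor is necessary, unless the optimum of \DKS{} can be approximated within a constant.

Our bounds do not meet. For the exact budget the exponent lies between $1/2$ and $2/3$, and with extra seeds the exponent of $1/\epsilon$ lies between $1$ and $2$; both lower bounds are conditional. We also do not know whether the factor $\log k$, which enters only in Lemma~\ref{lem:dense}, can be removed for fixed $\epsilon$. The running time is a polynomial of high degree, so a practical algorithm would need further ideas. Finally, our arguments do not cover the Linear Threshold model or the Group Banzhaf value.

\appendix
\section{PROOF OF THE GLUING INEQUALITY}
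The following proof of Fact~\ref{fact:glue} is that of~\cite[Section~2]{Ope26}, in our notation. We may assume that all $p_e<1$; the general case follows by taking a convergent subsequence of weight vectors. The cases $A=\emptyset$ and $o\in A$ are trivial. So let $V=[n]$ and $A=[o-1]$.

For $j\in[n]$, let $\mathcal E_j$ be the event $j\nconn[j-1]$, which has positive probability. Let $\mathcal X_j$ be the family of sets with least element $j$. For $F:\mathcal X_j\to\mathbb R$, define vectors in $\mathbb R^n$ by
\[
 u_j^F(i):=\E[F(C_j)\ones_{i\in C_j}\mid\mathcal E_j],\qquad b_j:=u_j^1,\qquad c_j^F:=u_j^F-\E[F(C_j)\mid\mathcal E_j]\,b_j .
\]
Then $b_j(j)=1$, and $b_j(i)=0$ for $i<j$. Let $\mathcal K_j$ be the closed cone of nonnegative combinations of $b_j,\dots,b_n$, with $\mathcal K_{n+1}=\{0\}$. For every $J\subseteq[n]$,
\begin{equation}\label{eq:first}
 \E[F(C_i);\,\min C_i\in J]=\sum_{j\in J}\Pr[\mathcal E_j]\,u_j^F(i).
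\end{equation}

\paragraph{Claim: $c_j^F\in\mathcal K_{j+1}$ for every increasing $F$.}
We use downward induction on $j$. Let $X:=C_j$ and $Y:=\bigcup_{l<j}C_l$. Let $X_Z$ and $Y_Z$ be the same sets after the nodes of $Z$ are deleted from the live graph. Put $\bar F(W):=\E[F(X_W)]$ for $W\supseteq[j-1]$ with $j\notin W$, and put $PF(U):=\E[\bar F(Y_U)]$ for $U\in\mathcal X_j$. Then $\bar F$ is decreasing and $PF$ is increasing.

Revealing a union of clusters leaves the edges that do not touch it independent. So, on $\mathcal E_j$, we have $\E[F(X)\mid Y]=\bar F(Y)$ and $\E[\bar F(Y)\mid X]=PF(X)$. Therefore
\begin{align*}
 c_j^F(i)-c_j^{PF}(i)&=\E[(F(X)-\bar F(Y))\ones_{i\in X}\mid\mathcal E_j]\\
 &=\E[(\bar F(Y)-F(X))\ones_{i\notin X\cup Y}\mid\mathcal E_j]
 =\frac{\E[\Psi(C_i);\,\min C_i>j]}{\Pr[\mathcal E_j]} .
\end{align*}
The second equality uses $\ones_{i\in X}=\ones_{i\notin Y}-\ones_{i\notin X\cup Y}$ on $\mathcal E_j$. The third conditions on $C_i$, where for $Z$ disjoint from $[j]$ we set
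\[
 \Psi(Z):=\E[\bar F(Y_Z)-F(X_Z);\,j\notin Y_Z]=\E[F(X_{Y_Z})-F(X_Z);\,j\notin Y_Z].
\]
These two expressions agree because the event $Y_Z=W$ depends only on edges touching $W$. If $j\notin Y_Z$, then $X_Z\subseteq X_{Y_Z}$, so the last integrand is nonnegative. When $Z$ grows, $Y_Z$ and $X_Z$ shrink, so the integrand grows. Hence $\Psi$ is nonnegative and increasing. By induction, $u_l^\Psi\in\mathcal K_l$ for all $l>j$, and~\eqref{eq:first} gives $c_j^F-c_j^{PF}\in\mathcal K_{j+1}$.

Iterating, $c_j^F-c_j^{P^rF}\in\mathcal K_{j+1}$ for every $r$. The operator $P$ belongs to a Markov chain on $\mathcal X_j$ that moves from every state to $\{j\}$ with positive probability. So $P^rF$ tends to a constant and $c_j^{P^rF}\to0$. This proves the claim.

\paragraph{The weights.}
Let $\mathcal L(x):=x(o)-\sum_{a\in A}\alpha_ax(a)$, where $\alpha$ is the unique solution of the triangular system $\mathcal L(b_j)=0$, $j\in A$. We have $\mathcal L(b_o)=1$, and $\mathcal L(b_j)=0$ for $j>o$. So $\mathcal L\ge0$ on $\mathcal K_1$.

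For $a\in A$ and $F(C)=\ones_{C\ne\{a\}}$, we have $c_a^F=\Pr[C_a=\{a\}\mid\mathcal E_a]\,(b_a-e_a)$, where $e_a$ is the unit vector. The probability is positive, so the claim gives $\alpha_a=\mathcal L(b_a-e_a)\ge0$.

For any increasing $F$, let $x(i):=\E[F(C_i);\,i\conn A]$. By~\eqref{eq:first} and the claim, $\mathcal L(x)=\sum_{j\in A}\Pr[\mathcal E_j]\,\mathcal L(c_j^F)\ge0$. That is,
\[
 \E[F(C_o);\,o\conn A]\ge\sum_{a\in A}\alpha_a\E[F(C_a)].
\]
Taking $F=\pm1$ shows that the weights sum to $\Pr[o\conn A]$. Replacing $F$ by $-F$ gives Fact~\ref{fact:glue}.\qed

\begin{thebibliography}{BDSTV22}
\small
\bibitem[BDG20]{BDG20} R. Becker, G. D'Angelo, and H. Gilbert. Maximizing influence-based Group Shapley centrality. arXiv:2003.07966, 2020.
\bibitem[BDSTV22]{BDSTV22} A. Babay, M. Dinitz, A. Srinivasan, L. Tsepenekas, and A. Vullikanti. Controlling epidemic spread using probabilistic diffusion models on networks. arXiv:2202.08296, 2022.
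\bibitem[BHK06]{BHK06} J. van den Berg, O. H\"aggstr\"om, and J. Kahn. Some conditional correlation inequalities for percolation and related processes. \emph{Random Structures \& Algorithms}, 29, 2006.
\bibitem[Bla26]{Bla26} A. Blanc-Renaudie. Notes on Kozma and Nitzan's proof of $\theta(p_c)=0$. arXiv:2610.10502, 2026.
\bibitem[CT17]{CT17} W. Chen and S.-H. Teng. Interplay between social influence and network centrality: A comparative study on Shapley centrality and single-node-influence centrality. In \emph{WWW}, 2017.
\bibitem[Exp26]{Exp26} Exploration-based proof of the Kozma--Nitzan inequality. arXiv:2612.12949, 2026.
\bibitem[Gou26]{Gou26} J.-B. Gou\'er\'e. On the proof of the Kozma--Nitzan conjecture. arXiv:2610.30063, 2026.
\bibitem[HKPS05]{HKPS05} A. Hayrapetyan, D. Kempe, M. P\'al, and Z. Svitkina. Unbalanced graph cuts. In \emph{ESA}, 2005.
\bibitem[KKT15]{KKT15} D. Kempe, J. Kleinberg, and \'E. Tardos. Maximizing the spread of influence through a social network. \emph{Theory of Computing}, 11, 2015.
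\bibitem[KL14]{KL14} S. Khanna and B. Lucier. Influence maximization in undirected networks. In \emph{SODA}, 2014.
\bibitem[KN24]{KN24} G. Kozma and S. Nitzan. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397, 2024.
\bibitem[KS26]{KS26} N. Kucharczuk and O. Skibski. Group vitality indices: Axioms and algorithms. arXiv:2605.09791, 2026.
\bibitem[LR99]{LR99} T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM}, 46, 1999.
\bibitem[Man17]{Man17} P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In \emph{STOC}, 2017. Revised version of October 2026: arXiv:1611.05991.
\bibitem[MKF07]{MKF07} J.-L. Marichal, I. Kojadinovic, and K. Fujimoto. Axiomatic characterizations of generalized values. \emph{Discrete Applied Mathematics}, 155, 2007.
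\bibitem[NWF78]{NWF78} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Mathematical Programming}, 14, 1978.
\bibitem[Ope26]{Ope26} OpenAI. Critical bond and site percolation on the cubic lattice. Preprint, \url{github.com/openai/math}, September 2026.
\bibitem[Rhy70]{Rhy70} J. M. W. Rhys. A selection problem of shared fixed costs and network flows. \emph{Management Science}, 17, 1970.
\bibitem[RS10]{RS10} P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. In \emph{STOC}, 2010.
\bibitem[SGR26]{SGR26} F. Shen, A. Gilad, and S. Roy. Efficient Shapley-based influence attribution in social networks. arXiv:2605.28086, 2026.
\bibitem[ST20]{ST20} G. Schoenebeck and B. Tao. Influence maximization on undirected graphs: Toward closing the $(1-1/e)$ gap. \emph{ACM Transactions on Economics and Computation}, 8, 2020.
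\bibitem[WN87]{WN87} T. Watanabe and A. Nakamura. Edge-connectivity augmentation problems. \emph{Journal of Computer and System Sciences}, 35, 1987.
\end{thebibliography}

\end{document}
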